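# Memory capacity of almost linear recurrent networks: What does one nonlinear neuron cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network with $N$ neurons, whose activation is linear near the origin, has total memory capacity (MC) equal to $N$ as long as its input is weak. This work determines how that value is lost as the input scale grows. For random orthogonal reservoirs, the first neuron to leave the linear range destroys half of the memory, and $k$ such neurons leave $(1+o(1))N/(k+1)$, for all $k$ up to a power of $N$. The transitions between these values are confined to intervals of scales of length $e^{-N^\varepsilon}$. As consequences, we obtain the sharp threshold for maximal memory, a Poisson limit law for $\mathrm{MC}/N$ at the threshold, and a power law beyond it.

**Keywords:** memory capacity, echo state networks, reservoir computing, Haar orthogonal matrices, block Krylov matrices.

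## 1 The problem

**Main goal.** Ballarin, Grigoryeva, and Ortega [Ball 25] showed that the input scale alone can move the MC of a nonlinear network from $N$ to $1$. Their theorem treats the two extreme regimes, in which all neurons are linear or all are saturated. We ask what happens when the first regime ends. One might expect that a single neuron among $N$, which barely exceeds its linear range on rare inputs, has a negligible effect. We prove that it costs $N/2$ units of memory, and we compute the cost of the neurons that follow it.

**Context and motivation.** We consider the echo state network (ESN)

$$
x_t=\varphi(h_t),\qquad h_t=Ax_{t-1}+\sigma C\zeta_t,\qquad t\in\mathbb Z. \tag{1.1}
$$

Here $x_t\in\mathbb R^N$, the activation $\varphi$ acts componentwise, $\sigma>0$ is the input scale, and the $\zeta_t$ are i.i.d. Rademacher variables. If $\varphi$ is $1$-Lipschitz and $\|A\|_2<1$, every input sequence determines a unique bounded solution. For fixed weights, let $V=\{w^\top x_0:w\in\mathbb R^N\}\subset L^2$, and let $\Pi_V$ be the orthogonal projection onto $V$. The ***memory capacities*** of [Jaeg 02] are

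$$
\mathrm{MC}_\tau=1-\min_w\mathbb E\big[(\zeta_{-\tau}-w^\top x_0)^2\big]=\|\Pi_V\zeta_{-\tau}\|_{L^2}^2,\qquad \mathrm{MC}=\sum_{\tau\ge0}\mathrm{MC}_\tau . \tag{1.2}
$$

Bessel's inequality gives $\mathrm{MC}\le N$, and generic linear networks attain this bound [Jaeg 02, Gono 20, Ball 24].

Suppose that $\varphi$ is the identity on $[-\delta,\delta]$ and constant far from the origin. It is proved in [Ball 25] that $\mathrm{MC}=N$ for $\sigma<\delta(1-\|A\|_2)/(\sqrt N\|C\|_\infty)$, and that $\mathrm{MC}=1$ for large $\sigma$ if $C$ has no zero entry. The intermediate scales are explored there by simulation. The small-scale statement was recently applied to low-rank reservoirs in [Jeon 26].

That nonlinearity competes with memory is well known [Damb 12]. Reservoirs mixing linear and nonlinear neurons were proposed in [Inub 17], and sublinear growth of memory with the readout size is studied in [Taka 25]. The closest precedents for our mechanism concern linear networks. The division of memory among several external inputs is examined in [Herm 10]. In [Guan 24], white noise entering through the input mask is found to reduce MC to $N/(1+r)$, where $r$ is the noise-to-signal ratio. In our setting the competing signals are generated inside the network, depend on the input and on the weights, and enter along other directions. To leading order their amplitude turns out to be irrelevant, and only their number matters.

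**Contribution.** Let $k(\sigma)$ count the neurons that leave $[-\delta,\delta]$ for at least one input sequence. For Haar orthogonal reservoirs with $\|A\|_2=\rho$, Theorem 2.8 establishes the *harmonic staircase*

$$
\mathrm{MC}=(1+o(1))\,\frac{N}{k(\sigma)+1}.
$$

It holds simultaneously for all scales up to a constant multiple, larger than one, of

$$
\sigma_*:=\delta\sqrt{\frac{1-\rho^2}{2\log N}},
$$

except in extremely short transition intervals. Corollary 3.1 shows that $\sigma_*$ is the sharp threshold for maximal memory. It also gives the limit law of $\mathrm{MC}/N$ at that threshold, and the law $\mathrm{MC}=N^{\sigma_*^2/\sigma^2+o(1)}$ above it. We know of no earlier determination of MC between the two regimes of [Ball 25].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The restrictions of a vector and a matrix to an index set $S$ are $v_S$ and $M_{SS}$. An event concerning the weights holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. The letter $K$ denotes constants that may change from line to line and depend only on $\varphi$, $\rho$, and the exponents fixed below. Throughout, $N$ is large.

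## 2 The result

We use the following activations, and the orthogonal ensemble from the simulations of [Ball 25].

**Assumption 1.** The function $\varphi$ is the identity on $[-\delta,\delta]$, where $\delta>0$. Its derivative is Lipschitz and takes values in $[0,1]$. There are $c_0,q>0$ such that $1-\varphi'(x)\ge c_0\min(1,|x|-\delta)^q$ for $|x|>\delta$.

For example, take $\delta<1$ and let $\varphi'$ decrease linearly in $|x|$ from $1$ at $\delta$ to $0$ at $D=2-\delta$, and vanish thereafter. This is a $\delta$-linear $D$-saturating sigmoid in the sense of [Ball 25].

**Assumption 2.** We have $A=\rho U$, where $\rho\in(0,1)$ is fixed and $U$ is Haar distributed on $O(N)$. The mask $C\sim\mathcal N(0,I_N)$ is independent of $U$.

Fix exponents and a maximal scale by

$$
0<\kappa<\min(\rho^2,\tfrac14),\qquad \kappa<\kappa'<\tfrac14,\qquad 0<3\varepsilon<\tfrac12-2\kappa',\qquad \sigma^+:=\frac{\sigma_*}{\sqrt{1-\kappa}} .
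$$

We always assume $\sigma\le\sigma^+$. Note that $\sigma^+\to0$.

**Definition 2.1 (Nonlinear neurons).** Let $H_i(\sigma)$ be the maximum of $|h_0^i|$ over all input sequences. Neuron $i$ is *nonlinear at scale $\sigma$* if $H_i(\sigma)>\delta$. The set of these neurons is $S(\sigma)$, and $k(\sigma):=|S(\sigma)|$.

The function $\psi(x):=\varphi(x)-x$ is $1$-Lipschitz, and the vector $n_t:=\psi(h_t)$ is supported on $S(\sigma)$. Iterating $x_t=Ax_{t-1}+\sigma C\zeta_t+n_t$ gives

$$
x_t=\sum_{j\ge0}A^j(\sigma C\zeta_{t-j}+n_{t-j}),\qquad
h_t=\sigma\mu_t+\sum_{j\ge1}A^jn_{t-j},\qquad
\mu_t:=\sum_{j\ge0}A^jC\zeta_{t-j}. \tag{2.1}
$$

Thus the ESN is a linear network with $k+1$ input channels, $k$ of which it generates itself. We show that these channels share the $N$ state variables equally.

When $|C|\le2\sqrt N$, contraction gives $|x_t|\le|h_t|\le\sigma|C|/(1-\rho)\le\sqrt N/2$. Hence, for two inputs that agree at the $m$ most recent times up to $t$,

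$$
|h_t-h'_t|,\quad |x_t-x'_t|,\quad |n_t-n'_t|\ \le\ \sqrt N\rho^m . \tag{2.2}
$$

Flipping one input bit then shows that

$$
|\mathbb E[x_t\zeta_{t-m}]|,\quad |\mathbb E[n_t\zeta_{t-m}]|\ \le\ \sqrt N\rho^m. \tag{2.3}
$$

**Estimates on the weights.** We use two published facts.

- If $F$ is $\mathcal L$-Lipschitz for the Frobenius norm on either component of $O(N)$, then $\mathbb P(|F-\mathbb EF|>u)\le2e^{-cNu^2/\mathcal L^2}$ under the uniform measure on that component, with an absolute constant $c>0$ [Meck 19, Chapter 5].
- For $1\le m\le N/2$, the mean $\mathbb E\operatorname{tr}U^m$ is $1$ for even $m$ and $0$ for odd $m$ [Diac 01].

For i.i.d. standard Gaussians $g_j$, put

$$
X:=\sum_{j\ge0}\rho^j|g_j|,\qquad \bar F(x):=\mathbb P(X>x).
$$

Then

$$
\log\bar F(x)\sim-\tfrac12(1-\rho^2)x^2\quad(x\to\infty),\qquad
\bar F(x-y)\le e^{y(x+1)}\bar F(x)\quad(x,y\ge0). \tag{2.4}
$$

The first relation follows from $X\ge\sum_j\rho^jg_j$ and from Chernoff's bound with $\mathbb Ee^{u|g_0|}\le e^{u+u^2/2}$ for $u\ge0$. For the second, condition on $X-|g_0|\ge0$ and use that the hazard rate of $|g_0|$ at $u\ge0$ is at most $u+1$.

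**Lemma 2.2.** *There is an absolute integer constant $K_0$ such that the following hold w.h.p.*

*(i) We have $|C|\le2\sqrt N$. For all $i$, $|(U^mC)_i|\le\log N$ for $0\le m\le N$, and $|(A^mC)_i|\le\sqrt{2\log N}+1$ for $m\ge0$.*

*(ii) $\|(U^m)_{SS}\|_2\le\sqrt{|S|/N}\,\log N$ for all $S$ and all $1\le m\le\sqrt N$.*

*(iii) Let $1\le|S|=k\le N^{\kappa'}$, let $\ell$ be an integer with $\log N\le\ell\le N^\varepsilon\log N$, and put $P=K_0k\ell$. For all such $S$ and $\ell$, the $P\times k\ell$ matrix*

$$
G_{p,(t,i)}:=(U^{p\ell+t}C)_i,\qquad 1\le p\le P,\quad 0\le t<\ell,\quad i\in S,
$$

*satisfies $|Gb|^2\ge P|b|^2/2$ for every $b$.*

*(iv) On an extension of the probability space there are independent copies $X_1,\dots,X_N$ of $X$ such that $M_i:=\sum_{j\ge0}|(A^jC)_i|$ satisfies $|M_i-X_i|\le N^{-1/4}$ for all $i$.*

*Proof.* **(i)** Each $U^mC$ is a standard Gaussian vector, so union bounds apply. For the last claim, use a union bound for $m\le\log^2N$ and $|A^mC|\le2\sqrt N\rho^m$ for larger $m$.

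**(ii)** Each monomial in $\operatorname{tr}U^m$ omits some column of $U$. Changing the sign of that column exchanges the two components of $O(N)$, so the trace has the same mean on both. It is $m\sqrt N$-Lipschitz. Therefore, w.h.p.,

$$
|\operatorname{tr}U^m|\le\tfrac14\sqrt N\log N\qquad(1\le m\le\sqrt N). \tag{2.5}
$$

The matrix $U$ has the law of $OUO^\top$, with $O$ independent and Haar on $SO(N)$. For unit vectors $x,y$, the function $O\mapsto x^\top OU^mO^\top y$ is $2$-Lipschitz and has mean $\langle x,y\rangle\operatorname{tr}U^m/N$. It deviates from that mean by more than $\frac14\sqrt{k/N}\log N$ with probability at most $2e^{-k\log^2N/K}$.

Take a union bound over $m$, over $k$, over the at most $N^k$ sets $S$ of size $k$, and over $x,y$ in a $\frac14$-net of the unit sphere of $\mathbb R^S$ with at most $9^k$ points. The spectral norm is at most twice the maximum over the net, which proves (ii).

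**(iii)** Put $T=(P+1)\ell$. The choice of exponents gives, uniformly in $k$ and $\ell$,

$$
T\le\sqrt N,\qquad \chi:=T\sqrt{k/N}\log N,\qquad \chi\sqrt{k\ell}\,\log N\le K\frac{k^2\ell^{5/2}\log^2N}{\sqrt N}=o(1). \tag{2.6}
$$

Condition on a matrix $U$ satisfying (ii). The entries of $G$ are jointly Gaussian, and $(U^mC)_i$ and $(U^{m'}C)_{i'}$ have covariance $(U^{m-m'})_{ii'}$. Their covariance matrix is thus within $2\chi=o(1)$ of the identity in spectral norm. For a fixed unit vector $b$, the same holds for the covariance of $Gb$.

The chi-square tail bound gives $\big||Gb|^2/P-1\big|\le\frac14$, except with probability $2e^{-c'P}$, where $c'$ is absolute. A $\frac14$-net with at most $9^{k\ell}$ points then gives $\|G^\top G/P-I\|_2\le\frac12$. There are at most $N^k\le e^{k\ell}$ choices of $S$. For large $K_0$, the total failure probability is at most $\sum_{k,\ell}2e^{-k\ell}=o(1)$.

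**(iv)** Let $J=\lfloor\log^2N\rfloor$ and $Z=[C,UC,\dots,U^JC]$. Given $U$, the variable $C^\top U^mC$ has mean $\operatorname{tr}U^m$ and variance at most $2N$. By (2.5) and Chebyshev's inequality, $\|Z^\top Z/N-I\|_2\le N^{-1/3}$ w.h.p.

The law of $Z$ is invariant under left multiplication by orthogonal matrices. Hence $Z=Q(Z^\top Z)^{1/2}$ with $Q$ a uniform orthonormal frame. Let $W$ be an independent standard Wishart matrix of size $J+1$ with $N$ degrees of freedom. Then $Z':=QW^{1/2}$ has i.i.d. standard Gaussian entries $g_{ij}$.

W.h.p., $\|W/N-I\|_2\le N^{-1/3}$ and all rows of $Z'$ have norm at most $\log^2N$. So the entries of $Z=Z'W^{-1/2}(Z^\top Z)^{1/2}$ and of $Z'$ differ by $O(N^{-1/3}\log^2N)$. Extend the array $g_{ij}$ independently to $j>J$, and set $X_i=\sum_j\rho^j|g_{ij}|$. By Markov's inequality, the terms with $j>J$ contribute at most $1/N$ to each $X_i$ and each $M_i$, w.h.p. ∎

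Part (ii), applied to sets with at most two elements, gives $\sum_{j\ge1}|(A^j)_{ii'}|\le K\log N/\sqrt N$ for all $i,i'$. Since $\kappa'<\frac14$, feedback from a small set of neurons is weak: for all $i$ and all $|S|\le N^{\kappa'}$,

$$
\sum_{i'\in S}\sum_{j\ge1}\big(|(A^j)_{ii'}|+|(A^j)_{i'i}|\big)\le\eta:=\frac{N^{-1/4}}{\log^2N}. \tag{2.7}
$$

**Locating the thresholds.** We next show that, on $(0,\sigma^+]$, each neuron becomes nonlinear at a single scale or not at all.

**Lemma 2.3.** *W.h.p., the following hold for all $i$ and all $\sigma\le\sigma^+$.*

*(i) $k(\sigma)\le N^{\kappa'}$ and $|H_i(\sigma)/\sigma-X_i|\le2N^{-1/4}$.*

*(ii) If $H_i(\sigma^+)\ge\delta$, there is a threshold $\theta_i\in[1/(K\log N),\sigma^+]$ with $H_i(\theta_i)=\delta$, such that $H_i(\sigma)<\delta$ for $\sigma<\theta_i$ and $H_i(\sigma)\ge\delta+\sigma-\theta_i$ for $\sigma\ge\theta_i$. Otherwise $H_i<\delta$ on $(0,\sigma^+]$.*

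*(iii) Some input sequence gives $|h_0^i|\le\delta$.*

*Proof.* Let $S^+=\{i:M_i>\delta/\sigma^+-1\}$. By (2.4), $N\bar F(\delta/\sigma^+-2)=N^{\kappa+o(1)}$. Lemma 2.2(iv) and Markov's inequality therefore give $|S^+|\le N^{\kappa'}$ w.h.p. Also, $M_i\le K\log N$ by Lemma 2.2(i).

Consider the auxiliary network whose activation is $\varphi$ on $S^+$ and the identity elsewhere. Drive it with the same input at two scales $0\le\sigma<\sigma'\le\sigma^+$, and let $\Delta h$ be the difference of the preactivations. By (2.1) and (2.7),

$$
\sup_{t,i}|\Delta h_t^i-(\sigma'-\sigma)\mu_t^i|\le\eta\sup_{t,i}|\Delta h_t^i|.
$$

Since $|\mu_t^i|\le M_i\le K\log N$, it follows that

$$
|\Delta h_t^i-(\sigma'-\sigma)\mu_t^i|\le(\sigma'-\sigma)N^{-1/4}. \tag{2.8}
$$

Taking $\sigma=0$ shows that neurons outside $S^+$ stay in $(-\delta,\delta)$. The auxiliary solution therefore solves (1.1), and (2.8) holds for the original network. As $\max_\zeta|\mu_0^i|=M_i$, part (i) follows.

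By (2.8), $H_i$ is continuous, and $H_i(0)=0$. Suppose that $H_i(\sigma)\ge\delta$ and take a maximizing input. For this input, $\mu_0^i$ has the sign of $h_0^i$ and modulus at least $\delta/\sigma-N^{-1/4}\ge2$. Hence $H_i(\sigma')\ge H_i(\sigma)+\sigma'-\sigma$. Together with $\delta/\theta_i\le M_i+N^{-1/4}$, this proves (ii).

For (iii), choose the signs successively so that each term of $\mu_0^i$ opposes the preceding partial sum. Then $|\mu_0^i|\le\sqrt{2\log N}+1$, and

$$
|h_0^i|\le\sigma^+(\sqrt{2\log N}+2)=\delta\sqrt{\frac{1-\rho^2}{1-\kappa}}+o(1)<\delta,
$$

because $\kappa<\rho^2$. ∎

We order the thresholds as $\sigma_1\le\sigma_2\le\cdots$. Then $k(\sigma)$ is the number of thresholds strictly below $\sigma$.

**Bounding MC from below.** The link between memory and Krylov matrices is developed in [Ball 24]. We need a quantitative block version. It must hold for every $S$, because $S(\sigma)$ depends on the weights. The proof reveals $U$ along the Gram–Schmidt process, an idea familiar from the matrix models of [Kill 04].

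For an index set $S$, put $d=|S|+1$ and $L=\lfloor(N-2)/d\rfloor$. With $e_i$ the coordinate vectors, define

$$
B=[C,(e_i)_{i\in S}],\qquad \mathcal K_S=[B,UB,\dots,U^{L-1}B].
$$

**Lemma 2.4.** *W.h.p., for every $S$ with $d\le\sqrt N$, the smallest singular value of $\mathcal K_S$ is at least $N^{-4d}$. Moreover, $C,UC,\dots,U^{N-1}C$ is almost surely a basis.*

*Proof.* Fix $S$. Let $v_1,\dots,v_d$ be the columns of $B$, and set $v_{n+d}=Uv_n$. Let $E_n=\operatorname{span}(v_1,\dots,v_n)$, and let $q_1,q_2,\dots$ be the Gram–Schmidt vectors.

Let $\mathcal F_n$ be generated by $B$ and $Uq_1,\dots,Uq_{n-1}$. It determines $v_1,\dots,v_{n+d-1}$. By invariance of the Haar measure, given $\mathcal F_n$, the vector $Uq_n$ is uniform on the unit sphere of $(UE_{n-1})^\perp$. This space has dimension $N-n+1$.

Choose an $\mathcal F_n$-measurable orthonormal basis $p_1,\dots,p_d$ of the orthogonal complement of $UE_{n-1}$ in $E_{n+d-1}$. Then

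$$
Uq_n=\sum_{a=1}^d\alpha_ap_a+\beta q_{n+d},\qquad \beta^2=1-\sum_a\alpha_a^2, \tag{2.9}
$$

where the $\alpha_a$ are $d$ coordinates of a uniform unit vector in $\mathbb R^{N-n+1}$. In particular, $\beta\ne0$ almost surely for $n+d\le N$. By induction, $v_1,\dots,v_N$ is a basis. The case $S=\emptyset$ gives the last claim.

Define the coefficient norm $|\sum_my_mv_m|_*:=|y|$, and put

$$
t_n=|q_n|_*^2,\qquad W_n=t_n+\dots+t_{n+d-1}.
$$

The sum $t_1+\dots+t_n$ is the trace of the inverse Gram matrix of $v_1,\dots,v_n$. Since $U$ shifts coefficients, $|Uq_m|_*^2=t_m$ for $m\le N-d$. The sum of $|\cdot|_*^2$ over an orthonormal basis of $E_{n+d-1}$ does not depend on the basis. Comparing $q_1,\dots,q_{n+d-1}$ with $Uq_1,\dots,Uq_{n-1},p_1,\dots,p_d$ yields $\sum_a|p_a|_*^2=W_n$.

For $n+d\le N-2$, the Gaussian representation of the uniform law gives $\mathbb E[\alpha_a^2/\beta^2]=1/(N-n-d-1)$. Solve (2.9) for $q_{n+d}$ and expand its squared coefficient norm. The coefficient vectors of $Uq_n$ and of the $p_a$ are $\mathcal F_n$-measurable, and the cross terms have mean zero by symmetry. Thus

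$$
\mathbb E[t_{n+d}\mid\mathcal F_n]=t_n+\frac{d\,t_n+W_n}{N-n-d-1},\qquad
\mathbb EW_{n+1}\le\Big(1+\frac{d+1}{N-n-d-1}\Big)\mathbb EW_n .
$$

Initially,

$$
W_1=\operatorname{tr}(B^\top B)^{-1}=d-1+\frac{1+|C_S|^2}{|C_{S^c}|^2},
$$

so $\mathbb EW_1\le d$. Since $\prod_{r=1}^N(1+\frac{d+1}r)\le(N+1)^{d+1}$, we obtain

$$
\mathbb E\operatorname{tr}(\mathcal K_S^\top\mathcal K_S)^{-1}\le Nd(N+1)^{d+1}.
$$

By Markov's inequality, the probability that this trace exceeds $N^{8d}$ for one of the at most $N^{d-1}$ sets $S$ of size $d-1$ is at most $N^{-2d}$. Sum over $d$. ∎

From now on we fix weights for which Lemmas 2.2–2.4 hold, so all remaining probabilities concern the input. We write $S=S(\sigma)$ and $k=k(\sigma)$. If $k\ge1$, then $\sigma\ge1/(K\log N)$ by Lemma 2.3.

**Lemma 2.5.** *If $k\ge1$, then $\mathrm{MC}_\tau\ge1-N^{-2}$ for $0\le\tau\le N/(k+1)-Kk\log N$. In particular, $\mathrm{MC}\ge N/(k+1)-Kk\log N$.*

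*Proof.* Let $\tau<L$. By Lemma 2.4, there is a vector $w$ with $|w|\le N^{4d}$ that satisfies $w^\top U^\tau C=1$ and is orthogonal to the other columns of $\mathcal K_S$. By (2.1),

$$
w^\top x_0=\sigma\rho^\tau\zeta_{-\tau}+w^\top A^Lx_{-L}.
$$

Dividing by $\sigma\rho^\tau$ recovers $\zeta_{-\tau}$ with uniform error at most $N^{4d+2}\rho^{L-\tau}$. This is at most $1/N$ once $L-\tau\ge Kd\log N$. ∎

**Bounding MC from above.** The readout just constructed cancels every nonlinear channel separately. We must show that no cheaper cancellation exists, even though all channels are functions of the same scalar input. The idea is to use bits in the remote past as probes. By Lemma 2.2(iii), different neurons at different times respond to these probes in linearly independent ways.

**Lemma 2.6.** *Suppose that $k\ge1$ and that $H_i(\sigma)\ge\delta+\gamma$ for all $i\in S$, where $e^{-N^\varepsilon}\le\gamma\le1$. For summable coefficients $a_t^0\in\mathbb R$ and $a_t\in\mathbb R^S$, the variable*

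$$
Y=\sum_{t\in\mathbb Z}\Big(a_t^0\zeta_t+\sum_{i\in S}a_t^in_t^i\Big)
$$

*satisfies*

$$
\|Y\|_{L^2}\ge e^{-Kk\log^2(N/\gamma)}\max_{t\in\mathbb Z,\ i\in S\cup\{0\}}|a_t^i|.
$$

*Proof.* Let $\alpha=\max_{t,\,i\in S}|a_t^i|$. Correlating $Y$ with $\zeta_t$ and using (2.3) gives $|a_t^0|\le\|Y\|_{L^2}+N\alpha$. It therefore suffices to prove the bound with $\alpha>0$ in place of the maximum.

Choose an even integer $\ell$ with

$$
\log(N/\gamma)\le\ell\le K\log(N/\gamma),\qquad \rho^{\ell/2}\le\gamma^qN^{-2}.
$$

Lemma 2.2(iii) applies to $S$ and $\ell$, and we take $P$, $G$, $T$, $\chi$ from its statement and proof. By stationarity, we may assume that $\alpha=|a^{i_0}_{\ell/2}|$ for some $i_0\in S$.

*Step 1: two input patterns.* Some input gives $|h^{i_0}_{\ell/2}|\ge\delta+\gamma$. By Lemma 2.3(iii), another gives $|h^{i_0}_{\ell/2}|\le\delta$. Let $\omega$ and $\omega'$ be their restrictions to the times $0,\dots,\ell/2$.

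Given any input $\zeta$, overwrite it at these times by $\omega$ and by $\omega'$ to obtain inputs $\xi$ and $\xi'$. Let $D_t$ and $D'_t$ be the diagonal matrices with entries $\psi'(h_t^i)$, $i\in S$, for these two inputs. Their entries lie in $[-1,0]$. By Assumption 1 and (2.2),

$$
|(D_{\ell/2}-D'_{\ell/2})_{i_0i_0}|\ge c_0\gamma^q-K\sqrt N\rho^{\ell/2}\ge c_0\gamma^q/2. \tag{2.10}
$$

*Step 2: a mixed difference.* For $1\le p\le P$, let the superscript $(p)$ denote a flip of the bit at time $-p\ell$, and put

$$
\Delta_p=Y(\xi)-Y(\xi^{(p)})-Y(\xi')+Y(\xi'^{(p)}).
$$

With all vectors restricted to $S$, set

$$
u_t=h_t(\xi)-h_t(\xi^{(p)}),\qquad v_t=n_t(\xi)-n_t(\xi^{(p)}),\qquad r_t=v_t-D_tu_t.
$$

Define $u',v',r'$ in the same way from $\xi'$. These sequences vanish before time $-p\ell$ and are summable by (2.2). The terms of $Y$ that are linear in the input cancel in $\Delta_p$, so $\Delta_p=\langle a,v-v'\rangle$.

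Let $(Rv)_t=\sum_{j\ge1}(A^j)_{SS}v_{t-j}$. By (2.1), $u-u'=R(v-v')$, and hence

$$
(I-D'R)(v-v')=(D-D')u+r-r'.
$$

By (2.7), the norm of $D'R$ on $\ell^1(\mathbb Z\times S)$ is at most $\eta\le\frac13$. Therefore $\tilde a:=(I-R^\top D')^{-1}a$ satisfies $\|\tilde a-a\|_\infty\le\alpha/2$, and

$$
\Delta_p=\langle\tilde a,(D-D')u+r-r'\rangle. \tag{2.11}
$$

Note that $\tilde a$, $D$, and $D'$ do not depend on $p$.

*Step 3: linearization.* The times $t<0$ contribute nothing to (2.11), because $\xi$ and $\xi'$ agree there. For $t\ge0$, (2.2) gives $|u_t|,|u'_t|\le\sqrt N\rho^{t+p\ell}$. Since $\psi'$ is Lipschitz, $\|r_t\|_1\le K|u_t|^2$, and likewise for $r'_t$. Thus the remainders, together with all times $t\ge\ell$, contribute at most $K\alpha N\rho^{p\ell+\ell}$.

Define

$$
b_t=\rho^t(D_t-D'_t)\tilde a_t\quad(0\le t<\ell),\qquad
\hat u_m=\frac{u_{m-p\ell}}{2\sigma\zeta_{-p\ell}\rho^m}\quad(m\ge0),
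$$

and define $\hat v_m$ from $v$ with the same normalization. The vector $b=(b_t)$ does not depend on $p$. By (2.10),

$$
|b|\ge c_0\alpha\gamma^q\rho^{\ell/2}/4. \tag{2.12}
$$

Consequently $\alpha N\rho^\ell/\sigma\le K|b|/(N\sigma)=o(|b|)$, and

$$
\frac{\Delta_p}{2\sigma\zeta_{-p\ell}\rho^{p\ell}}=\sum_{t=0}^{\ell-1}\langle b_t,\hat u_{p\ell+t}\rangle+o(|b|). \tag{2.13}
$$

Equation (2.1) gives

$$
\hat u_m=(U^mC)_S+\sum_{j=1}^m(U^j)_{SS}\hat v_{m-j},\qquad |\hat v_m|\le|\hat u_m|.
$$

Lemma 2.2(i) and (ii) imply $\max_{m\le T}|\hat u_m|\le\sqrt k\log N+\chi\max_{m\le T}|\hat u_m|$. It follows that

$$
|\hat u_m-(U^mC)_S|\le2\chi\sqrt k\log N\qquad(m\le T).
$$

By the Cauchy–Schwarz inequality and (2.6), the right side of (2.13) equals $(Gb)_p+o(|b|)$, uniformly in $p$ and $\zeta$.

*Step 4: conclusion.* By Lemma 2.2(iii), some $p$ has $|(Gb)_p|\ge|b|/\sqrt2$. Hence, for every input $\zeta$, (2.12) gives

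$$
\max_{p\le P}|\Delta_p|\ge\sigma\rho^{P\ell}|b|\ge\alpha e^{-Kk\ell^2}.
$$

Now let $\zeta$ be random. Each of the four inputs in $\Delta_p$ has a law with density at most $2^\ell$ with respect to the Rademacher law. Thus $\|\Delta_p\|_{L^2}\le4\cdot2^{\ell/2}\|Y\|_{L^2}$, and

$$
\alpha^2e^{-2Kk\ell^2}\le\sum_{p=1}^P\mathbb E\Delta_p^2\le16P\,2^\ell\|Y\|_{L^2}^2 .
$$

This proves the lemma. ∎

**Lemma 2.7.** *Under the hypotheses of Lemma 2.6, $\mathrm{MC}\le N/(k+1)+Kk\log^2(N/\gamma)$.*

*Proof.* Let $E$ be the column space of $\mathcal K_S$. Its codimension is at most $d+1$. For $w\in E$, Lemma 2.4 gives $|\mathcal K_S^\top w|\ge N^{-4d}|w|$.

By (2.1), $w^\top x_0$ has the form treated in Lemma 2.6, with $a_{-j}^0=\sigma w^\top A^jC$ and $a_{-j}^i=w^\top A^je_i$ for $j\ge0$. One of these coefficients has modulus at least $\sigma\rho^LN^{-4d-1}|w|$. Writing $\Gamma=k\log^2(N/\gamma)$, we obtain

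$$
\|w^\top x_0\|_{L^2}\ge e^{-K\Gamma}\rho^L|w|\qquad(w\in E).
$$

Let $V_E=\{w^\top x_0:w\in E\}$. Combining this inequality with (2.3) gives

$$
\|\Pi_{V_E}\zeta_{-\tau}\|_{L^2}\le\min\big(1,e^{K\Gamma}\rho^{\tau-L}\big).
$$

The sum of the squares over $\tau\ge0$ is at most $L+K\Gamma$. The orthogonal complement of $V_E$ in $V$ has dimension at most $d+1$, so by Bessel's inequality it adds at most $d+1$ to MC. ∎

**The harmonic staircase.** The two bounds combine into the main result.

**Theorem 2.8.** *Let Assumptions 1 and 2 hold. W.h.p., the following are true simultaneously for all $0<\sigma\le\sigma^+$, with $k=k(\sigma)\le N^{\kappa'}$.*

**(i)** *If $k=0$, then $\mathrm{MC}=N$.*

**(ii)** *If $k\ge1$ and $\sigma-\sigma_k\ge e^{-N^\varepsilon}$, then*

$$
\left|\mathrm{MC}-\frac N{k+1}\right|\le Kk\log^2\frac N{\sigma-\sigma_k}.
$$

*In particular, $\mathrm{MC}=(1+o(1))N/(k(\sigma)+1)$ uniformly on $(0,\sigma^+]$, outside a set of scales of total length at most $N^{1/4}e^{-N^\varepsilon}$.*

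*Proof.* **(i)** The network is linear, so $V$ lies in the closed span of the orthonormal family $(\zeta_{-\tau})_{\tau\ge0}$. By the last claim of Lemma 2.4, $\dim V=N$. Parseval's identity gives $\mathrm{MC}=N$.

**(ii)** Put $\gamma=\sigma-\sigma_k\le\sigma^+<1$. By Lemma 2.3(ii), $H_i(\sigma)\ge\delta+\gamma$ for every nonlinear neuron. Apply Lemmas 2.5 and 2.7.

The relative error is at most $KN^{2\kappa'+2\varepsilon-1}=o(1)$. The excluded scales lie in at most $N^{\kappa'}$ intervals of length $e^{-N^\varepsilon}$. ∎

**Remark 2.9.** Comparing the theorem with Lemma 2.5 shows that the memory curve is almost rectangular. The network recalls the most recent $(1-o(1))N/(k+1)$ inputs almost perfectly, and all older inputs together contribute $o(N/(k+1))$.

## 3 Limit laws

The thresholds in Theorem 2.8 depend on the sampled weights. We now choose the scale before the network is sampled.

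**Corollary 3.1.** *Let $\sigma=\sigma(N)\le\sigma^+$ be deterministic, and put $\lambda_N=N\bar F(\delta/\sigma)$.*

*(i) If $\lambda_N\to0$, then $\mathrm{MC}=N$ w.h.p.*

*(ii) If $\lambda_N\to\lambda\in(0,\infty)$, then, with $\Lambda$ a Poisson variable of mean $\lambda$,*

$$
\frac{\mathrm{MC}}N\ \xrightarrow{\ d\ }\ \frac1{1+\Lambda},\qquad \frac{\mathbb E\,\mathrm{MC}}N\to\frac{1-e^{-\lambda}}\lambda .
$$

*(iii) If $\lambda_N\to\infty$, then $\bar F(\delta/\sigma)\,\mathrm{MC}\to1$ in probability.*

*In particular, let $\sigma=\nu\sigma_*$ with $\nu$ fixed. If $\nu<1$, then $\mathrm{MC}=N$ w.h.p. If $1<\nu\le(1-\kappa)^{-1/2}$, then $\mathrm{MC}=N^{1/\nu^2+o(1)}$ w.h.p.*

*Proof.* Put $x=\delta/\sigma$ and $y=3N^{-1/4}$. We first show that w.h.p. no $X_i$ lies within $y$ of $x$. For $x\ge\log N$, this follows from $N\bar F(\log N-1)\to0$. For $x<\log N$, (2.4) bounds the expected number of such indices by $K\lambda_Ny\log N$. This tends to zero because $\lambda_N\le N^{\kappa+o(1)}$ and $\kappa<\frac14$.

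On this event, Lemma 2.3(i) gives $S(\sigma)=\{i:X_i>x\}$. So $k(\sigma)$ coincides w.h.p. with a binomial variable with parameters $N$ and $\bar F(x)$. For $i\in S(\sigma)$, the same lemma gives

$$
\delta/\theta_i\ge X_i-2N^{-1/4}\ge\delta/\sigma+N^{-1/4},
$$

and hence $\sigma-\theta_i\ge\sigma\theta_iN^{-1/4}/\delta\ge1/N$. Theorem 2.8 therefore applies.

The three claims follow from the limit laws of the binomial distribution. For the expectation, use $0\le\mathrm{MC}/N\le1$ and $\mathbb E(1+\Lambda)^{-1}=(1-e^{-\lambda})/\lambda$. Finally, (2.4) gives $\bar F(\delta/(\nu\sigma_*))=N^{-1/\nu^2+o(1)}$. ∎

**Discussion.** At the threshold, MC does not concentrate. For $\lambda=1$, networks drawn from the same ensemble and driven by the same input have $\mathrm{MC}/N$ close to $1$, $\frac12$, $\frac13$, and $\frac14$ with limiting probabilities of about $0.37$, $0.37$, $0.18$, and $0.06$.

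Above the threshold, $\mathrm{MC}\sim1/\bar F(\delta/\sigma)$ is the reciprocal of the fraction of nonlinear neurons. This expression does not contain $N$. Within the range of (iii), the memory that additional neurons could provide is cancelled, to leading order, by the nonlinear channels they bring.

The threshold $\sigma_*$ exceeds the sufficient bound of [Ball 25] by a factor asymptotic to $\sqrt{N(1+\rho)/(1-\rho)}$. That paper observes numerically that the factor $\sqrt N$ can be dropped from its bound. Corollary 3.1 proves this for large orthogonal reservoirs and identifies the optimal constant.

These results concern the exact capacity (1.2), which allows exponentially large readout weights, as does the classical identity $\mathrm{MC}=N$. Our constants also deteriorate as $\rho\to1$. The results therefore make no prediction for the floating-point experiments of [Ball 25], which use $N=30$, $\rho=0.95$, and activations outside Assumption 1.

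## 4 Conclusion

The memory of a large orthogonal ESN leaves its maximum through the values $N/2,N/3,N/4,\dots$, one step for each neuron that exceeds its linear range. A neuron that overshoots by only $e^{-N^\varepsilon}$ takes, to leading order, as large a share of the state space as the input does. This sharpens the sensitivity to scale found in [Ball 25]. In the range studied here, values such as $3N/4$ can occur only on a superpolynomially small set of scales. At the remaining scales, $N/\mathrm{MC}-1$ asymptotically counts the nonlinear neurons.

**Potential extensions.** The proof stops at $\sigma^+$, where fewer than $N^{1/4}$ neurons are nonlinear and their mutual feedback is still weak. We do not know whether the law $\mathrm{MC}=N^{1/\nu^2+o(1)}$ persists for every $\nu>1$. Gaussian and sparse reservoirs are not covered either, since Lemmas 2.2 and 2.4 rely on the Haar measure.
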